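# Connectionist Models and the Smallest Aggregates That Simulate Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Tan simulated a connectionist machine of $n$ neurons with real weights by a non-uniform aggregate of $O(n^3\log n)$ Boolean gates with slowdown $O(\log n)$. We determine the optimal number of two-input gates, including its leading constant, when a polylogarithmic slowdown is allowed. For every integer $1\le g\le\log n$, we show that $O(n^3/g)$ gates suffice with slowdown $O(g^2\log n)$. With slowdown $O(\log^6 n)$, only $(1+o(1))\,n^3/(3\log_2 n)$ gates are needed. Almost all transition maps of such machines require more than $n^3/(3\log_2 n)$ gates, even with slowdown $2^{n^2}$. The same method gives every threshold function of $n$ variables an acyclic circuit of size $o(n^2)$ and depth $O(\log^{5/3}n)$.

## 1 Introduction

In 1988, Hong and Tan [1] (see also [2]) asked how much conventional hardware it takes to do the work of $n$ threshold neurons with real weights. Their main theorem gives an aggregate, that is, a synchronous network of gates with feedback, having $O(n^3\log n)$ gates and slowdown $O(\log n)$. It replaces each of the $n^2$ weights by an integer of $O(n\log n)$ bits, a bound that goes back to Muroga, Toda and Takasu [3], and adds these integers in parallel.

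Not much can be saved along this road. Håstad [4] and Alon and Vu [5] proved that some neurons need integer weights of $\Omega(n\log n)$ bits. The table methods of Lupanov [6] and Pippenger [7] do remove one logarithm. One cuts the weights into digits of $\frac12\log n$ bits and, at each digit position, counts the active inputs that carry each digit value. This takes $O(n^2)$ gates per neuron and $O(n^3)$ in all. We regard these bounds as folklore, and they are the best earlier ones known to us. (Muzychenko [8] also treats arbitrary threshold functions by way of the sizes of their weights.) An aggregate of $S$ gates is described by $O(S\log S)$ bits, so $n^2$ arbitrary integers of this length do not fit into $o(n^3)$ gates.

Yet a neuron contains less information than its weights suggest. There are $2^{(1-o(1))n^2}$ threshold functions of $n$ variables, by Zuev [9], with refinements by Kahn, Komlós and Szemerédi [10] and Xie [11]. Counting therefore forces only about $n^3/\log n$ gates. Can a simulator be this small and still be fast? We prove that it can, if fast means polylogarithmic slowdown.

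| | Gates | Slowdown |
|---|---|---|
| Hong and Tan [1] | $O(n^3\log n)$ | $O(\log n)$ |
| Table methods | $O(n^3)$ | $O(\log n)$ |
| Theorem 1, $1\le g\le\log n$ | $O(n^3/g)$ | $O(g^2\log n)$ |
| Theorem 4 | $(1+o(1))\,n^3/(3\log n)$ | $O(\log^6 n)$ |
| Theorem 5 (lower bound) | more than $n^3/(3\log n)$ | at most $2^{n^2}$ |

Theorem 6 shows that $o(n^2)$ gates per neuron suffice even without feedback.

The idea is to avoid storing the weights. They can be chosen to solve a linear system with a $0/1$ matrix. We store that matrix and a few of the carries that arise when the system is checked digit by digit. The weighted sum of an input can then be recovered exactly by solving the transposed system to low precision.

Several tools are borrowed. The choice of weights is the classical vertex argument [3]. We solve linear systems by Dixon's lifting [12], and our carries are residues of the kind used in Storjohann's high-order lifting [13]. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [14] replaced the inverse in Dixon's method by matrix-vector products and a small structured matrix. Our Inversion Theorem is an elementary variant of their idea, and it cuts cycles as Hellman [15] does for permutations. The sharing of subset sums is Lupanov's [6]. Section 4 uses Schönhage's identity [16] in the manner of Coppersmith [17]. The use of fast matrix multiplication to share work among many inputs goes back to Paul [18].

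We use the following terminology. Logarithms are binary, $n$ is sufficiently large, and $\tilde O$ hides a factor $\log^{O(1)}n$. A *gate* computes any Boolean function of two inputs and has unlimited fan-out. A *circuit* is acyclic. An integer is *short* if it has $\tilde O(1)$ bits. A computation is *light* if it has a circuit of size $\tilde O(n)$ and depth $O(\log n)$. We take two standard facts for granted [19].

- Arithmetic on short integers, including division with remainder, takes size $\tilde O(1)$ and depth $(\log\log n)^{O(1)}$.
- A sum of $k$ integers of $\beta$ bits takes size $O(k\beta)$ and depth $O(\log(k\beta))$.

## 2 Connectionist Models and Aggregates

A *connectionist machine* of $n$ neurons has real weights $w_{ij}$ and real thresholds $T_j$. In one step its state $x\in\{0,1\}^n$ is replaced by $F(x)$, where

$$F(x)_j=1\iff \sum_{i=1}^n w_{ij}x_i>T_j .$$

We call $F$ the *transition map*. Its coordinates are *threshold functions*.

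An *aggregate* [20] is a network of gates in which cycles are allowed. At every tick, each gate applies its function to the values its inputs had at the preceding tick. It *simulates* the machine with *slowdown* $\tau$ if it has $n$ state gates with the following property. When the state gates start at any $x$, and the other gates start at fixed values independent of $x$, the state gates hold $F^t(x)$ at tick $t\tau$ for every $t\ge0$. As in [1], the aggregate may depend arbitrarily on the machine.

**Theorem 1** *For every integer $1\le g\le\log n$, every connectionist machine of $n$ neurons can be simulated by an aggregate of $O(n^3/g)$ gates with slowdown $O(g^2\log n)$. The implied constants are absolute.*

Thus $O(n^3/\log n)$ gates suffice with slowdown $O(\log^3 n)$, and $o(n^3)$ gates suffice as soon as the permitted slowdown grows faster than $\log n$.

The proof rests on two theorems, which are proved in the Appendix. Put $N=n+1$ and $\hat x=(x,1)\in\{0,1\}^N$. Residues written with "mod" are the least nonnegative ones.

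**Theorem 2** *(Carry Theorem) For every threshold function $f$ of $n$ variables there is a nonsingular matrix $A\in\{0,1\}^{N\times N}$ with the following property. Let $p>N$ and $Q\ge2$ be integers, and let $m$ be least with $Q^m>2N^N$. Then there are*

$$\sigma\in\{-1,1\}^N,\qquad c_0,\dots,c_m\in\{0,\dots,N\}^N,\qquad D_0,\dots,D_{m-1}\in\{0,\dots,Q-1\}$$

*such that, whenever $x\in\{0,1\}^n$ and $y\in\mathbb Z^N$ satisfy $Ay\equiv\hat x\pmod{pQ}$, the numbers*

$$\xi_k=\bigl(D_k\langle\sigma,y\rangle+Q\langle c_{k+1},y\rangle-\langle c_k,y\rangle\bigr)\bmod pQ\qquad(0\le k<m)\tag{1}$$

*satisfy*

$$f(x)=1\iff \Bigl(\sum_{k<m}Q^k\xi_k\Bigr)\bmod Q^m<Q^m/2 .\tag{2}$$

**Theorem 3** *(Inversion Theorem) Let $A$ be an invertible $N\times N$ matrix over a field, let $1\le r\le N$ be an integer, and put $s=\lfloor 2N/r\rfloor$. Over the same field there are $N\times s$ matrices $U,U'$, $s\times N$ matrices $V,V'$, and a polynomial $q$ of degree less than $2r$ such that*

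$$A^{-1}=q(A+UV)+U'V'.\tag{3}$$

We first use these theorems to evaluate one neuron. Take its matrix $A$ from Theorem 2. Since $|\det A|\le N!$, the determinant has fewer than $N$ prime divisors above $N$. By Chebyshev's estimate, an interval $(P,2P]$ contains $\Omega(P/\log P)$ primes. So for every $P\ge N^2$ it contains a prime $p$ that does not divide $\det A$.

Fix such a prime and an integer $\ell\ge1$ for which $Q=p^\ell$ is short. Starting from $z_0=\hat x$, compute

$$y_i=A^{-1}z_i\bmod p,\qquad z_{i+1}=(z_i-Ay_i)/p\qquad(0\le i\le\ell),\tag{4}$$

where the inverse is taken over $\mathbb F_p$ and applied by means of (3). The divisions are exact. The entries of $z_i$ stay at most $N$ in absolute value, because $(N+N(p-1))/p=N$. The vector $y=\sum_{i\le\ell}p^iy_i$ satisfies $Ay=\hat x-p^{\ell+1}z_{\ell+1}$, so $Ay\equiv\hat x\pmod{pQ}$.

Let $C$ be the matrix with rows $c_0,\dots,c_m$. Once the vectors $y_i$ and the integer products $Cy_i$ are known, the rest of the evaluation is light. Indeed $m\le N$, so the numbers (1) are obtained by a light computation. Each $\xi_k<pQ\le Q^2$ has two digits in base $Q$. The sum in (2) is therefore a sum of just two numbers written in base $Q$, and its carries are found by parallel prefix. We compare its lowest $m$ digits with those of $(Q^m-1)/2$, which all equal $(Q-1)/2$.

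Now let $1\le g\le\log^2 n$ be an integer, and choose

$$\ell=r=g,\qquad N^2<p\le2N^2 .$$

Then $m$ and $s$ are $O(n/g)$. Each of the $g+1$ inversions in (4) takes $O(g)$ matrix-vector products by Horner's rule. Regarding elements of $\mathbb F_p$ as integers in $[0,p)$, we can summarize the evaluation as follows.

1. It is a fixed sequence of $O(g^2)$ light computations and $O(g^2)$ integer matrix-vector products, and it keeps $\tilde O(n)$ bits between them.
2. Each product multiplies one of $A,U,V,U',V',C$ by a vector of nonnegative $O(\log n)$-bit integers. All dimensions are $O(n)$.
3. The matrix $A$ has $N^2$ entries of one bit. The other five have $O(n^2/g)$ nonnegative entries of $O(\log n)$ bits.

To put this into hardware, we describe aggregates by programs. A *move* is a circuit that reads one-bit registers and simultaneously overwrites some of them with its outputs. A *program* is a finite sequence of moves in which only $O(1)$ distinct moves occur. Its *size* is the total number of gates in the distinct moves, and its *width* is the number of registers. Its *duration* is the sum of $1+\text{depth}$ over the whole sequence.

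**Lemma 1** *A program of size $S$, width $R$ and duration $\tau$ can be run over and over by an aggregate of $S+O(R+\tau)$ gates. Every pass takes the same number $O(\tau)$ of ticks.*

*Proof.* Build one copy of each distinct move. Each register $\rho$ becomes a gate with the rule $\rho\leftarrow\rho\oplus\delta_\rho$, where

$$\delta_\rho=\bigvee_\mu\bigl(e_\mu\wedge(\rho\oplus d_{\mu,\rho})\bigr).$$

Here $\mu$ ranges over the moves that write $\rho$, the signal $d_{\mu,\rho}$ is the corresponding output, and $e_\mu$ is an enabling signal. This takes $O(1)$ gates per register. We pad the paths from the $e_\mu$ to the $\delta_\rho$ to a common length and start their gates at $0$.

While all $e_\mu$ are $0$, the registers keep their values, and the outputs of each move settle within a number of ticks equal to its depth. A pulse of one tick on $e_\mu$, given $O(1)$ ticks later, simultaneously flips exactly those registers that $\mu$ should change. So a move takes its depth plus $O(1)$ ticks. Each $e_\mu$ is a fixed periodic signal of period $O(\tau)$, and it is produced by a suitably initialized ring of copying gates. ∎

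**Lemma 2** *Let $M$ be a fixed $a\times b$ matrix of nonnegative $\beta$-bit integers, where $a,b=O(n)$ and $\beta=O(\log n)$. Its product with a vector $u$ of nonnegative $O(\log n)$-bit integers can be computed by a program of duration $O(\log n)$ whose size and width are $O(ab\beta/\log n)+\tilde O(n^{3/2})$.*

*Proof.* Every entry of $Mu$ is the sum of a fixed subset of the $b\beta$ numbers $2^iu_j$, $0\le i<\beta$. Divide these numbers into $k=O(1+b\beta/\log n)$ groups of at most $\frac12\log n$. The first move computes all subset sums within each group, at most $\sqrt n$ per group, and loads them into shift registers. This takes $\tilde O(n^{3/2})$ gates and depth $O(\log n)$. Every entry of $Mu$ is now a sum of $k$ stored numbers.

For each row, build a complete binary tree of serial adders with at most $2k$ leaves. The leaves read the low ends of the appropriate shift registers, and unused leaves read $0$. A serial adder has a sum register and a carry register, both cleared by the first move. An update replaces them by the two bits of

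$$\text{left input}+\text{right input}+\text{carry}.$$

The second move shifts the stored numbers by one place, updates every adder, and shifts the sum bit of each root into an output register. It has constant depth. By induction on height, a node at height $h$ emits the bits of its partial sum, lowest first, with a delay of $h$ moves. Hence $O(\log n)$ repetitions produce $Mu$. There are $O(ak)$ adders. ∎

Now we prove Theorem 1. Run the evaluations of all $n$ neurons in lockstep, padding dimensions and word lengths to common values. Lemma 2 supplies two moves for each of the six types of matrix. All the light computations are merged into one further move, in which a cyclic counter selects the computation to be used. This move has size $\tilde O(n^2)$ and depth $O(\log n)$. The last light computation writes $F(x)$ into the state registers.

The size and width of the program are

$$n\cdot O\Bigl(\frac{n^2}{\log n}+\frac{n^2}{g}\Bigr)+\tilde O(n^{5/2})=O\Bigl(\frac{n^3}{g}\Bigr),$$

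since $g\le\log n$. Its duration is $O(g^2\log n)$. Lemma 1 completes the proof. ∎

## 3 The Smallest Aggregate

When $g$ grows faster than $\log n$, the matrix $A$ accounts for all but $o(n^2)$ of the bits stored for a neuron. Our representation then has asymptotically optimal length. If we also reuse the arithmetic hardware, almost all gates are spent on storage, and we obtain the leading constant.

**Theorem 4** *For every integer $1\le h\le\log n/\log\log n$, every connectionist machine of $n$ neurons can be simulated with slowdown $O(h^3\log^5 n)$ by an aggregate of at most*

$$\Bigl(1+O\Bigl(\frac1h\Bigr)\Bigr)\frac{n^3}{3\log n}$$

*gates. In particular, $(1+o(1))\,n^3/(3\log n)$ gates suffice with slowdown $O(\log^6 n)$.*

*Proof.* Use the evaluation of Section 2 with $g=h\lceil\log n\rceil$, and put $K=h\lceil\log n\rceil^2\le\log^3n$. Cut every matrix into $K$ slices with equal numbers of rows, adding fewer than $K$ zero rows. For each of the six types of matrix, form a table of $K$ pages. Page $j$ contains the $j$th slices belonging to all $n$ neurons. Together the six tables have

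$$nN^2+O(n^3\log n/g)+\tilde O(n^2)=(1+O(1/h))\,n^3\tag{5}$$

bits.

A page is selected by $K$ registers, exactly one of which holds $1$. Each bit of the selected page is the OR of a fixed subset of these registers. Divide the registers into $\lceil K/\gamma\rceil$ groups of size at most

$$\gamma=\lfloor3\log n-5\log\log n\rfloor ,$$

and compute the OR of every subset of every group. This takes at most $K2^\gamma\le n^3/\log^2n$ gates. Each bit of the selected page then costs $\lceil K/\gamma\rceil-1\le K/\gamma$ further gates. A table of $L$ bits has $L/K$ bits per page, so it costs at most $L/\gamma+n^3/\log^2n$ gates, in depth $O(\log n)$. By (5) and the bound on $h$, the six tables cost $(1+O(1/h))\,n^3/(3\log n)$ gates.

For each type of matrix we use a single move. It feeds the selected page directly into circuits that multiply each slice by the current vector of its neuron. It then shifts the results into output registers and advances the selector cyclically. The page itself is never copied into registers. The move has depth $O(\log n)$, and $K$ repetitions complete a product.

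The arithmetic takes $O(\log n)$ gates for each entry of a page of type $A$, and $O(\log^2n)$ gates for each entry of the other pages. Its total size is

$$O\Bigl(\frac{n^3\log n+(n^3/g)\log^2n}{K}\Bigr)+\tilde O(n^2)=O\Bigl(\frac{n^3}{h\log n}\Bigr).$$

The light computations and the width contribute $\tilde O(n^2)$. The duration is $O(g^2K\log n)=O(h^3\log^5n)$. Lemma 1 adds only $\tilde O(n^2)$ gates. For the last assertion, take $h=\lceil\log^{1/3}n\rceil$. ∎

The matching lower bound is the usual counting argument. It uses the theorem of Kahn, Komlós and Szemerédi [10, Section 4] that there are at least $2^{n^2-n\log n-O(n)}$ threshold functions of $n$ variables.

**Theorem 5** *Among the transition maps of connectionist machines of $n$ neurons, the fraction that can be simulated with at most $n^3/(3\log n)$ gates and slowdown at most $2^{n^2}$ tends to $0$. The same holds among machines whose thresholds are all $0$.*

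*Proof.* The neurons can be chosen independently, so there are at least $2^{n^3-O(n^2\log n)}$ transition maps. This also holds for zero thresholds, since setting $x_n=1$ then yields every threshold function of $n-1$ variables.

Let $S=\lfloor n^3/(3\log n)\rfloor$. Take an aggregate with at most $S$ gates, and delete the gates from which no path leads to a state gate. Number the state gates $1,\dots,n$ and process the gates in numerical order. For each gate, record its function and initial value in five bits, and record for each of its inputs whether the source already has a number. If it does, record that number. If it does not, give it the next unused number.

If $S'$ gates remain, exactly $S'-n$ of their $2S'$ inputs lead to a new gate. Hence only $S'+n$ numbers are recorded. The record and the slowdown determine the transition map, and together they take at most

$$(S+n)\lceil\log S\rceil+7S+n^2+1=n^3-\Omega\Bigl(\frac{n^3\log\log n}{\log n}\Bigr)$$

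bits, because $\log S\le3\log n-\log\log n$. Descriptions this short cover a vanishing fraction of the transition maps. ∎

## 4 Acyclic Circuit Model

So far the saving has depended on feedback, since each stored matrix is used many times. We now show that part of it survives without feedback. Put $\lambda=\log\log n$.

**Theorem 6** *Every threshold function of $n$ variables has an acyclic circuit of size*

$$O\Bigl(\frac{n^2(\log\log n)^6}{\log^{1/3}n}\Bigr)$$

*and depth $O(\log^{5/3}n)$. In particular, one step of a connectionist machine can be computed by $o(n^3)$ gates in this depth.*

The plan is to arrange that every matrix other than $A$ is used in only $O(1)$ batches. A batch costs little more than a single product, as the following form of Coppersmith's method [17] shows.

**Lemma 3** *Let $M$ be a fixed $a\times b$ matrix of nonnegative $\beta$-bit integers, where $a,b=O(n)$ and $\beta=\tilde O(1)$. Its products with $\tilde O(1)$ vectors of short nonnegative integers can be computed by one circuit of size $O(ab\beta\lambda^6/\log n)+\tilde O(n^{3/2})$ and depth $O(\log n)$.*

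*Proof.* Split the matrix and the vectors into bit planes. Recombining the results is light. So it suffices to treat $\beta=1$ and $k=\tilde O(1)$ vectors with $0/1$ entries.

First consider a fixed $a'\times b'$ matrix, with $a',b'=O(n)$, and a single vector. If both have $0/1$ entries, form subset sums as in Lemma 2. These have $O(\lambda)$ bits, so ordinary adders finish the product in size $O(a'b'\lambda/\log n)+\tilde O(n^{3/2})$ and depth $O(\log n)$. If the entries are integers of absolute value $\tilde O(1)$, splitting by signs and bit planes gives $O(\lambda^2)$ such products, of total size

$$O(a'b'\lambda^3/\log n)+\tilde O(n^{3/2}).\tag{6}$$

Next we construct, for some $\nu=\tilde O(1)$, a bilinear algorithm that multiplies a $\nu\times\nu$ matrix by $k$ vectors with $O(\lambda^3\nu^2)$ multiplications and integer coefficients of absolute value $\tilde O(1)$. Let $u_{ij},v_{ij}$ be indeterminates for $i,j\le2$. Extend $u$ to a $3\times3$ array with zero last column and zero column sums. Extend $v$ to one with zero last row and zero row sums. Expansion verifies Schönhage's identity [16]:

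$$\sum_{i,j\le3}(z+\varepsilon^2m_{ij})(x_i+\varepsilon u_{ij})(y_j+\varepsilon v_{ij})-z\sum_ix_i\sum_jy_j
=\varepsilon^2\Bigl(\sum_{i,j\le3}m_{ij}x_iy_j+z\sum_{i,j\le2}u_{ij}v_{ij}\Bigr)+O(\varepsilon^3).$$

The left side has ten products. Regard $(m,z)$ as matrix entries, $(y,v)$ as vector entries, and the coefficients of $(x,u)$ as outputs. The form in parentheses is then the direct sum of two tasks: a $3\times3$ matrix times one vector, and a $1\times1$ matrix times four vectors.

Let $d\ge1$ be least with $4^d\ge k$, and put $t=10d=O(\lambda)$. Take the $t$th tensor power of the identity and extract the coefficient of $\varepsilon^{2t}$. This gives an exact algorithm with at most $(2t+1)^2\,10^t$ multiplications and integer coefficients of absolute value $2^{O(t)}$.

Among the direct summands it computes are $J=\binom td$ independent products of a $\mu\times\mu$ matrix with $4^d$ vectors, where $\mu=3^{9d}$. The number $J\mu^2=\binom td9^{t-d}$ is the largest term in the binomial expansion of $(9+1)^t$. Hence $10^t\le(t+1)J\mu^2$, and these $J$ products take $O(t^3J\mu^2)$ multiplications. A matrix of order $\nu=J\mu$ has $J^2$ blocks of order $\mu$, so $J$ runs handle it with $O(t^3\nu^2)$ multiplications. Since $2^{O(t)}=\tilde O(1)$, this is the required algorithm.

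Finally, pad $M$ with zeros and cut it into $\nu^2$ blocks of size $\lceil a/\nu\rceil\times\lceil b/\nu\rceil$. Cut each vector into $\nu$ pieces, and apply the algorithm to the blocks and pieces. The linear combinations of blocks are constants of the circuit. The linear combinations of pieces and of results are light. Each of the $O(\lambda^3\nu^2)$ multiplications is covered by (6), and they run in parallel. Summing their sizes proves the lemma. ∎

Now we prove Theorem 6. Use (4) and the Carry Theorem with

$$g=\lceil\log^{1/3}n\rceil,\qquad N^g<p\le2N^g,\qquad\ell=1,\qquad r=g^2 .$$

There are only two inversions, and $m=O(n/g)$.

Over $\mathbb F_p$, define the $s\times s$ matrices $H_0=I$ and $H_j=V(A+UV)^{j-1}U$ for $j\ge1$. Expand $(A+UV)^d$ and group the terms by the first and last occurrences of $UV$. This gives

$$(A+UV)^d=A^d+\sum_{i+j+k=d-1}A^iUH_jVA^k .$$

Write $q_i$ for the coefficients of $q$, so that $q_i=0$ for $i\ge2r$. Then

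$$q(A+UV)z=\sum_{i<2r}A^i(q_iz+U\eta_i),\qquad \eta_i=\sum_{j,k<2r}q_{i+j+k+1}H_jVA^kz .\tag{7}$$

Let $H$ be the $2rs\times s$ matrix obtained by stacking $H_0,\dots,H_{2r-1}$. Note that $2rs\le4N$. We compute $A^{-1}z$ as follows, reducing modulo $p$ after each operation.

1. Compute the vectors $A^kz$, $k<2r$, one after another.
2. Multiply them by $V$ in one batch, and multiply the results by $H$ in another.
3. Form the $\eta_i$ by a light computation, and multiply them by $U$ in one batch.
4. Evaluate (7) by Horner's rule, and add $U'V'z$.

The whole evaluation applies Lemma 3 to $A$ a total of $O(r)$ times, and to each of $U,V,U',V',H,C$ a constant number of times. The first five of these have $O(n^2/r)$ entries of $O(g\log n)$ bits, and $C$ has $O(n^2/g)$ entries of $O(\log n)$ bits. The size is therefore

$$O\Bigl(\frac{\lambda^6}{\log n}\Bigl(g^2n^2+\frac{n^2\log n}{g}\Bigr)\Bigr)+\tilde O(n^{3/2})=O\Bigl(\frac{n^2\lambda^6}{\log^{1/3}n}\Bigr).$$

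There are $O(r)$ successive stages of depth $O(\log n)$, so the depth is $O(\log^{5/3}n)$. ∎

## 5 Conclusion

With slowdown $O(\log^6n)$, the worst-case number of gates needed to simulate $n$ neurons is $(1+o(1))\,n^3/(3\log n)$. This is smaller than the bound of Hong and Tan by a factor of order $\log^2n$. It is governed by the number of different machines, although some of those machines require much longer weights than this count would suggest.

Two questions remain. If the slowdown must be $O(\log n)$, Theorem 1 gives $\varepsilon n^3$ gates for every fixed $\varepsilon>0$, and we do not know whether $o(n^3)$ is possible. For acyclic circuits, a gap remains between Theorem 6 and the counting bound $\Omega(n^2/\log n)$.

## 6 Appendix

### The Proof of the Carry Theorem

Consider the polyhedron of all $u\in\mathbb R^N$ such that

$$\langle u,\hat x\rangle\ge1\ \text{ when } f(x)=1,\qquad \langle u,\hat x\rangle\le-1\ \text{ when } f(x)=0 .$$

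It is nonempty, since we may raise the threshold slightly to remove ties and then rescale. It contains no line, because the vectors $\hat x$ span $\mathbb R^N$. So it has a vertex $u$, at which $N$ linearly independent constraints are tight. Let the corresponding vectors $\hat x$ be the columns of $A$. Then $A^{\mathsf T}u=\sigma$ for some $\sigma\in\{-1,1\}^N$.

Put $D=|\det A|$ and $w=Du$. By Cramer's rule, $w$ is an integer vector with entries at most $N!$ in absolute value, and

$$A^{\mathsf T}w=D\sigma .\tag{8}$$

For every $x$, the integer $v=\langle w,\hat x\rangle$ satisfies $0<|v|\le N\cdot N!\le N^N<Q^m/2$. It is positive exactly when $f(x)=1$. Hence

$$f(x)=1\iff v\bmod Q^m<Q^m/2 .\tag{9}$$

Expand the residues of $w$ and $D$ in base $Q$:

$$w\bmod Q^m=\sum_{k<m}Q^kw^{(k)},\qquad D\bmod Q^m=\sum_{k<m}Q^kD_k ,$$

where $w^{(k)}\in\{0,\dots,Q-1\}^N$ and $0\le D_k<Q$. For $0\le k\le m$, define the carry

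$$c_k=\frac{A^{\mathsf T}(w\bmod Q^k)-(D\bmod Q^k)\,\sigma}{Q^k}.$$

By (8) this is an integer vector. The entries of its numerator lie between $-(Q^k-1)$ and $(N+1)(Q^k-1)$. Thus $c_k\in\{0,\dots,N\}^N$, however large $Q$ is. Subtracting the numerators for $k+1$ and $k$, and dividing by $Q^k$, gives

$$A^{\mathsf T}w^{(k)}=D_k\sigma+Qc_{k+1}-c_k .$$

If $Ay\equiv\hat x\pmod{pQ}$, it follows that

$$\langle w^{(k)},\hat x\rangle\equiv\langle w^{(k)},Ay\rangle=\langle A^{\mathsf T}w^{(k)},y\rangle\equiv\xi_k\pmod{pQ}.$$

Since $0\le\langle w^{(k)},\hat x\rangle<NQ<pQ$, we have $\xi_k=\langle w^{(k)},\hat x\rangle$ exactly. Therefore $\sum_{k<m}Q^k\xi_k\equiv v\pmod{Q^m}$, and (2) follows from (9). ∎

### The Proof of the Inversion Theorem

By the rational canonical form, the space is a direct sum of $A$-cyclic subspaces whose minimal polynomials form a divisibility chain $\varphi_1\mid\varphi_2\mid\cdots$. We define a matrix $B$ on each summand separately.

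On the summands of dimension at most $r$, let $B=A$. Let $\varphi$ be the last polynomial in the chain with degree at most $r$, or $\varphi=1$ if there is none. Then $\varphi(B)$ vanishes on all these summands. Also $\varphi(0)\ne0$, because $A$ is invertible.

On a summand of dimension $d>r$ with generator $u$, use the basis

$$e_j=(A-I)^ju\qquad(0\le j<d).$$

Cut this list into $\lceil d/r\rceil\le2d/r$ runs of at most $r$ consecutive vectors. Put $Be_j=e_j$ if $e_j$ is last in its run, and $Be_j=Ae_j=e_j+e_{j+1}$ otherwise. Then $B-I$ moves each vector one place along its run and kills the last one. So $(B-I)^r$ vanishes on this summand.

We have changed $A$ on at most $2N/r$ basis vectors in all. Hence $B-A$ has rank at most $s$, and $B=A+UV$ with $U,V$ of the stated shapes. The polynomial $\psi(t)=\varphi(t)(t-1)^r$ annihilates $B$, has degree at most $2r$, and satisfies $\psi(0)\neq0$. Thus $B$ is invertible and $B^{-1}=q(B)$, where

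$$q(t)=\frac{\psi(0)-\psi(t)}{t\,\psi(0)}$$

has degree less than $2r$. Finally,

$$A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}=(A^{-1}U)(VB^{-1}).$$

Taking $U'=A^{-1}U$ and $V'=VB^{-1}$ gives (3). ∎
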